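\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\HH}{\mathfrak{H}}
\newcommand{\FF}{\mathfrak{F}}
\newcommand{\GG}{\mathfrak{G}}
\newcommand{\KK}{\mathfrak{K}}
\newcommand{\A}{\mathscr{A}}
\newcommand{\B}{\mathscr{B}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\tr}{\mathrm{tr}}

\begin{document}

\title{Wold Decomposition and Generating Filter for Quantum Fields in a Stationary State}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines which stationary quantum fields can be generated from vacuum noise by a causal, time-invariant filter. The field has finitely many boson channels, and its state is assumed only to be stationary and to be given by a density operator on each bounded time interval. We construct a causal, time-invariant unitary filter whose inputs are one vacuum channel and a closed system carrying the remote past of the field. Its outputs are the given field and one channel left in the vacuum state. The closed system is the smallest possible, and it is absent exactly when the field is purely nondeterministic. The corresponding statement for classical noise, conjectured by Wiener, is known to be false. The filter is the input-output map of an infinite-dimensional open system with a bounded coupling operator. The examples include classical signals that can be generated from vacuum noise but not from any classical white noise.
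\end{abstract}

\section{Introduction}
\label{sec:intro}

Quantum systems are now routinely driven by light that is correlated in time and far from Gaussian, whereas the standard master and filter equations assume a white input. Gough, James and Nurdin \cite{GJN11} overcame this difficulty for a single photon by representing the input as the output of a \emph{generating filter} driven by vacuum, and they expected the approach to extend to other non-classical fields. Time-varying generators have since been used for superpositions of coherent states, continuous matrix product states and single-mode pulses, \cite{GJNC12}, \cite{GJN14}, \cite{KM19}. Linear time-invariant generators are used for rational spectra, \cite{Xue20}. Here we ask how far the method reaches for stationary signals and time-invariant filters, the setting in which generating filters first arose.

For linear filters and second order statistics, the answer is Wold's theorem, \cite{Wold}, \cite{DM76}. A stationary signal consists of a part determined by its remote past and a part that is a causal moving average of white noise. Wiener \cite{Wiener} proposed a nonlinear version, namely that every stationary process with a trivial remote past is a causal, time-invariant function of independent noise. This is false, \cite{Ros09}. Time-invariant functions of independent noise are Bernoulli systems, and there are processes with a trivial remote past that are not Bernoulli, \cite{Orn74}, \cite{Smo75}.

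In the quantum theory, the closest results concern a \emph{given} Markov coupling to white noise. K\"ummerer and Maassen \cite{KuMa00} showed that an asymptotically complete coupling is conjugate to the noise that drives it, and criteria for completeness are developed in \cite{Gohm04}, \cite{GKL06}. Other representations and dilations of quantum processes are studied in \cite{BJKW00}, \cite{FWEW26}, \cite{Wang26}, and quantum flows with a trivial remote past go back to \cite{Emch76}. We know of no earlier criterion for a general stationary field to be a causal function of vacuum noise.

We prove that Wiener's statement becomes true when the noise is quantum, and that the full Wold decomposition holds with it. Every stationary field that has a density operator on each bounded interval is a causal, time-invariant function of one vacuum channel and of an independent closed system, whose Hilbert space is the remote past of the field. No Gaussian, Markov, moment or mixing assumption is needed. The main step is to construct, for an arbitrary stationary process, a coupling to vacuum that is stable in both directions of time. The passage from stability to a filter adapts the scattering arguments of \cite{LP67}, \cite{KuMa00}, \cite{Gohm04}. The construction also uses the principle that decoupling permits recovery, \cite{Uhl76}, \cite{SW02}.

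Section \ref{sec:problem} poses the problem and states the result. Section \ref{sec:reset} provides the maps from which the signal model of Section \ref{sec:model} is assembled. Stability of its master equation is proved in Section \ref{sec:master}, the filter is obtained in Section \ref{sec:filter}, and Section \ref{sec:eg} contains examples.

\emph{Notation:} Adjoints are marked by $^\ast$, and inner products are linear in the second argument. We write $\B(\HH)$ for the bounded operators on $\HH$, $\Gamma(\mathfrak{h})$ for the symmetric Fock space over $\mathfrak{h}$, and $Q^\perp=I-Q$ for a projection $Q$. An operator on one factor of a tensor product acts as the identity on the others.

\section{Problem Formulation}
\label{sec:problem}

Consider a boson field with $m<\infty$ channels. Its observables on a bounded interval $J$ form the algebra $\A(J)=\B(\Gamma(L^2(J;\C^m)))$. Let $\A$ be the union of these algebras and $\tau_t$ the time shift. A \emph{stationary field} is a state $\E$ on $\A$ that is given by a density operator on each $\A(J)$ and satisfies $\E\circ\tau_t=\E$.

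The GNS construction represents $\A$ on a Hilbert space $\HH$ with a cyclic unit vector $\Omega$ and a unitary group $U_t$, so that
\[
\E[X]=\langle\Omega,X\Omega\rangle,\qquad U_tX\Omega=\tau_t(X)\Omega .
\]
Because of the local density operators, $\HH$ is separable and $U_t$ is strongly continuous. Let $\A_t$ be the von Neumann algebra on $\HH$ generated by the $\A(J)$ with $J\subset(-\infty,t]$. Put
\[
\HH_t=\overline{\A_t\Omega},\quad \HH_{-\infty}=\bigcap_t\HH_t,\quad \A_{-\infty}=\bigcap_t\A_t,
\]
and let $P_t$ be the projection onto $\HH_t$, for $-\infty\le t<\infty$. Each $P_t$ commutes with $\A_t$, and $U_sP_tU_s^\ast=P_{t+s}$.

The vector $P_tX\Omega$ is the least squares prediction of $X$ from the field up to time $t$. We call $\HH_{-\infty}$ the \emph{remote past}. The field is \emph{purely nondeterministic} if $\HH_{-\infty}=\C\Omega$, that is, if every such prediction tends to the mean as $t\to-\infty$.

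One channel of vacuum noise is described by $\FF=\Gamma(L^2(\R))$, with vacuum vector $\phi$, annihilation increments $dB(t)$, and the unitary $\Theta_t$ that shifts to later times by $t$. As usual $\FF=\FF_{t]}\otimes\FF_{(t}$ and $\phi=\phi_{t]}\otimes\phi_{(t}$. A \emph{closed system} is a Hilbert space $\KK$ with a unitary group $u_t$ and an invariant unit vector $\kappa$.

A \emph{generating filter} for $\E$ is a unital $\ast$-homomorphism $j:\A\to\B(\KK\otimes\FF)$, normal on each $\A(J)$, such that
\begin{align}
&j(\tau_t(X))=(u_t\otimes\Theta_t)\,j(X)\,(u_t\otimes\Theta_t)^\ast, \label{eq:ti}\\
&j(\A(J))\subset\B(\KK\otimes\FF_{t]})\quad\text{if } J\subset(-\infty,t], \label{eq:causal}\\
&\E[X]=\langle\kappa\otimes\phi,\,j(X)\,\kappa\otimes\phi\rangle. \label{eq:law}
\end{align}
These conditions express time invariance, causality and correct statistics. In this definition the noise may have any number of channels. There is always the trivial solution $\KK=\HH$, in which the closed system stores the whole field and the noise is unused. The problem is to find how small $\KK$ can be, and in particular when $\KK=\C$ suffices.

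Our proof uses only two properties of the field.
\begin{itemize}
\item[(H1)] The space $\HH$ is separable, and $U_t$ is a strongly continuous unitary group fixing the unit vector $\Omega$. The von Neumann algebras $\A_t=U_t\A_0U_t^\ast$ increase with $t$, and $\bigcup_t\A_t\Omega$ is dense.
\item[(H2)] No nonzero element of $\A_{-\infty}$ vanishes on $\HH_{-\infty}$.
\end{itemize}
To see (H2), note that any $T\in\A_{-\infty}$ commutes with every $\A(J)$. If $T\Omega=0$, then $TX\Omega=XT\Omega=0$ for all $X\in\A$, and so $T=0$.

\begin{theorem}
\label{thm:main}
Assume (H1) and (H2), as holds for every stationary field, and let $\FF$ have one channel. Then there is a unitary
\[
\W:\HH_{-\infty}\otimes\FF\to\HH\otimes\FF
\]
such that, for all $t\in\R$ and $\zeta\in\HH_{-\infty}$,
\begin{align}
&\W(U_t\otimes\Theta_t)=(U_t\otimes\Theta_t)\W, \label{eq:Wa}\\
&\W(\zeta\otimes\phi)=\zeta\otimes\phi, \label{eq:Wb}\\
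&\W^\ast\big(\A_t\otimes\B(\FF_{t]})\big)\W\subset\B(\HH_{-\infty}\otimes\FF_{t]}). \label{eq:Wc}
\end{align}
\end{theorem}

\begin{corollary}
\label{cor:wold}
Every stationary field has a generating filter with one vacuum channel and closed system $(\HH_{-\infty},U_t,\Omega)$. For any other generating filter there is an isometry $\HH_{-\infty}\to\KK$ that intertwines $U_t$ with $u_t$ and sends $\Omega$ to $\kappa$. In particular, a stationary field can be generated from vacuum noise alone if and only if it is purely nondeterministic.
\end{corollary}

\section{Reset Maps}
\label{sec:reset}

The signal model will be run both forwards ($+$) and backwards ($-$) in time. In the two cases its state is to be steered into the range of
\[
Q_+=P_0,\qquad Q_-=P_{-\infty}.
\]
Causality permits only operations that commute with $\A_0$, the part of the field already emitted. The next lemma shows that such an operation can reset any given state, provided that we wait long enough before applying it.

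\begin{lemma}
\label{lem:reset}
There are isometries $v_n:\HH\to\HH\otimes\ell^2$, $n\in\mathbb{Z}$, such that $v_nX=(X\otimes I)v_n$ for all $X\in\A_0$, and
\begin{equation}
(Q_\pm^\perp\otimes I)\,v_nU_{-n}\to0\quad\text{strongly as } n\to\pm\infty.
\label{eq:reset}
\end{equation}
\end{lemma}

\emph{Proof.} Let $f_0,f_1,\dots$ be the standard basis of $\ell^2$. For $n\ge0$ take $v_n\xi=\xi\otimes f_0$. Then (\ref{eq:reset}) holds because $\|P_0^\perp U_{-n}\xi\|=\|P_n^\perp\xi\|\to0$.

Now let $n<0$. By (H2), the projection $P_{-\infty}$ has central support $I$ in the commutant of $\A_{-\infty}$. That commutant therefore contains partial isometries $w_1,w_2,\dots$ with $\sum_i w_i^\ast w_i=I$ and $w_iw_i^\ast\le P_{-\infty}$. The formula $\iota\xi=\sum_{i\ge1}w_i\xi\otimes f_i$ defines an isometry into $\HH_{-\infty}\otimes\ell^2$. For any $\xi,\eta\in\HH$, the normal functional
\begin{equation}
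X\mapsto\langle\xi,X\eta\rangle-\langle\iota\xi,(X\otimes I)\iota\eta\rangle
\label{eq:decouple}
\end{equation}
vanishes on $\A_{-\infty}$. Its norm on $\A_n$ tends to zero as $n\to-\infty$. Indeed, a sequence of contractions $X_n\in\A_n$ has ultraweak cluster points, and all of them lie in $\A_{-\infty}$.

We use the following fact, \cite[Theorem 2.5.31]{BR87}. In the standard representation of a $\sigma$-finite von Neumann algebra, each normal positive functional $g$ is given by a vector $\zeta_g$, and $\|\zeta_g-\zeta_{g'}\|^2\le\|g-g'\|$. Suppose that $g,g'$ are also given by vectors $\Xi,\Xi'$ in two other representations. Define $a:X\Xi\mapsto X\zeta_g$ and $a':X\Xi'\mapsto X\zeta_{g'}$, both extended by zero on the orthogonal complements. These are intertwining partial isometries. Hence $c=a'^\ast a$ is an intertwining contraction, and
\begin{equation}
\|c\,\Xi-\Xi'\|^2\le\|g-g'\| .
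\label{eq:uhlmann}
\end{equation}

Let $(\xi_i)$ be an orthonormal basis of $\HH$ and $(b_i)$ the standard basis of $\C^d$. Apply (\ref{eq:uhlmann}) to the algebra $\B(\C^d)\otimes\A_n$, with
\[
\Xi=\sum_{i\le d}b_i\otimes\xi_i,\qquad \Xi'=\sum_{i\le d}b_i\otimes\iota\xi_i .
\]
The contraction has the form $I\otimes c_n$, where $c_n:\HH\to\HH\otimes\ell^2$ intertwines $\A_n$. We may take its range orthogonal to $\HH\otimes f_0$. By the decay of (\ref{eq:decouple}), $\sum_{i\le d}\|c_n\xi_i-\iota\xi_i\|^2\to0$ for each fixed $d$. Letting $d$ increase sufficiently slowly as $n\to-\infty$, we obtain contractions $c_n$ that converge strongly to $\iota$.

The maps
\[
\tilde c_n\xi=c_n\xi+(I-c_n^\ast c_n)^{1/2}\xi\otimes f_0
\]
are isometries that intertwine $\A_n$. They also converge strongly to $\iota$, since $\|c_n\xi\|\to\|\xi\|$. Put $v_n=(U_{-n}\otimes I)\tilde c_nU_n$, which intertwines $\A_0$. The projection $Q_-^\perp\otimes I$ commutes with $U_{-n}\otimes I$ and annihilates the range of $\iota$, and (\ref{eq:reset}) follows. \hfill$\square$

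\section{Stationary Signal Model}
\label{sec:model}

We now specify an open system $M=(I,L_0,H_0)$ with one noise channel, trivial scattering, coupling operator $L_0$ and Hamiltonian $H_0$. It passes through three stages in rotation. When idle, it monitors $P_0^\perp$, and a detection starts a clock. After a random delay, the clock triggers the reset map appropriate to that delay. The clock and the by-product of the reset are then emitted as a single photon, and the system is idle again.

The Hilbert space is $\GG=\HH\otimes(\C\oplus\mathfrak{c}\oplus\mathfrak{e})$, where $\mathfrak{c}=L^2(\R)$ is the clock and $\mathfrak{e}=\ell^2\otimes L^2(\R)$ is the emitter. The three stages are the summands
\[
\GG_0=\HH,\qquad\GG_1=\HH\otimes\mathfrak{c},\qquad\GG_2=\HH\otimes\mathfrak{e}.
\]
On $\mathfrak{c}$, let $S_s$ be translation to the right by $s$, and let $\chi$ be the indicator of $[-\frac12,\frac12]$. On $\mathfrak{e}$, fix an orthonormal basis $e_1,e_2,\dots$, and put $De_k=ke_k$ and $\gamma=\sum_k2^{-k/2}e_k$. The Hamiltonian is defined by
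\begin{equation}
R_s=e^{-isH_0}=U_{-s}\otimes(1\oplus S_s\oplus e^{-isD}).
\label{eq:H0}
\end{equation}

The coupling depends on two sequences of integers
\[
\cdots<n_2^-<n_1^-<0<n_1^+<n_2^+<\cdots,
\]
in which neighboring entries, including $0$, differ by at least $2$. They will be chosen in Section \ref{sec:master}. Let $\mathcal{N}$ be the set of all the $n_k^\pm$, and let $1_n$ denote multiplication by the indicator of the \emph{window} $[n-\frac12,n+\frac12]$. For $\xi\in\HH$, $f\in\mathfrak{c}$ and $g\in\mathfrak{e}$, define
\begin{equation}
\begin{aligned}
L_0\,\xi&=P_0^\perp\xi\otimes\chi&&\in\GG_1,\\
L_0(\xi\otimes f)&=\textstyle\sum_{n\in\mathcal{N}}v_n\xi\otimes1_nf&&\in\GG_2,\\
L_0(\xi\otimes g)&=\langle\gamma,g\rangle\,\xi&&\in\GG_0 .
\end{aligned}
\label{eq:L0}
\end{equation}
Since the windows are disjoint,
\begin{equation}
L_0^\ast L_0=P_0^\perp\oplus\Big(I\otimes\sum_{n\in\mathcal{N}}1_n\Big)\oplus\big(I\otimes|\gamma\rangle\langle\gamma|\big),
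\label{eq:LL}
\end{equation}
so $L_0$ is a partial isometry. The operators $L_t=R_t^\ast L_0R_t$ satisfy
\begin{equation}
[L_t,X]=0\ \ (X\in\A_t),\qquad L_t\xi=0\ \ (\xi\in\HH_t\subset\GG_0).
\label{eq:Lt}
\end{equation}
This follows from (\ref{eq:L0}) and Lemma \ref{lem:reset} when $t=0$, and then from (\ref{eq:H0}) for all $t$.

\emph{Remark.} The last stage is a time-invariant single photon generator. We show in the Appendix that
\begin{equation}
E_s=\exp\big(s(\mp iD-\tfrac12|\gamma\rangle\langle\gamma|)\big)\to0
\label{eq:emitter}
\end{equation}
strongly as $s\to\infty$. A vector $g\in\mathfrak{e}$ is therefore encoded isometrically in the wavepacket $s\mapsto\langle\gamma,E_sg\rangle$ of one photon. This is the reason that one noise channel is enough.

\section{Master Equation}
\label{sec:master}

The master equations of $M$ in the two directions of time are
\begin{equation}
\dot\rho=\mp i[H_0,\rho]+L_0\rho L_0^\ast-\tfrac12L_0^\ast L_0\rho-\tfrac12\rho L_0^\ast L_0 ,
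\label{eq:master}
\end{equation}
understood in the mild sense. Let $\hat Q_\pm=Q_\pm\oplus0\oplus0$ on $\GG$.

A reset may fail, and the waiting time in Lemma \ref{lem:reset} is not uniform in the state. We deal with this by placing each window far enough out to handle the states left by failures at the earlier windows.

\begin{proposition}
\label{prop:stable}
The integers $n_k^\pm$ can be chosen so that, for both signs and every initial density operator on $\GG$, the solution of (\ref{eq:master}) satisfies $\tr[\hat Q_\pm^\perp\rho(s)]\to0$ as $s\to\infty$.
\end{proposition}

\emph{Proof.} Fix a sign, and write $Q$, $\hat Q$, $n_k$ without it. Only the windows of this sign will be constrained, so the two sequences can be chosen separately.

\emph{Step 1: Evolution between jumps.} Let $K_s$ be the contraction semigroup generated by $\mp iH_0-\frac12L_0^\ast L_0$. By (\ref{eq:LL}) it preserves each summand of $\GG$. The projections $P_r$ commute with one another, and so on $\GG_0$
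\[
K_s=U_{\mp s}N_s,\qquad N_s=\exp\Big(-\frac12\int_0^sP_{\pm r}^\perp\,dr\Big).
\]
The operator $N_s$ commutes with $Q$ and is the identity on its range. Hence
\begin{equation}
\|K_s\xi\|\ge\|Q\xi\|,\qquad\xi\in\GG_0 .
\label{eq:dark}
\end{equation}
For the upper sign, $\|Q^\perp K_s\xi\|\le\|P_s^\perp\xi\|\to0$. For the lower sign, $N_s$ has norm at most $e^{-(s-r)/2}$ on the range of $P_{-r}^\perp$ when $s\ge r\ge0$. The union of these ranges is dense in the range of $Q^\perp$, so again $Q^\perp K_s\xi\to0$.

On $\GG_1$ we have $K_s=U_{\mp s}\otimes C_s$. Here $C_s$ translates by $\pm s$ and multiplies by $e^{-\lambda/2}$, where $\lambda$ is the distance travelled inside windows. There are infinitely many windows in each direction, so $C_s\to0$ strongly. On $\GG_2$ we have $K_s=U_{\mp s}\otimes E_s$. Together with (\ref{eq:emitter}), this gives
\begin{equation}
\hat Q^\perp K_s\to0\quad\text{strongly on }\GG.
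\label{eq:nojump}
\end{equation}

\emph{Step 2: Reduction to finitely many jumps.} For a positive trace class operator $\rho$, define
\[
\J(\rho)=\int_0^\infty L_0K_s\rho K_s^\ast L_0^\ast\,ds .
\]
Then
\begin{equation}
\tr\,\J(\rho)=\tr\,\rho-\lim_{s\to\infty}\tr[K_s\rho K_s^\ast].
\label{eq:trace}
\end{equation}
For a density operator, $\tr\,\J^l(\rho)$ is the probability of at least $l$ jumps. Let $q(\rho)$ be its decreasing limit as $l\to\infty$.

The solution of (\ref{eq:master}) is $\rho(s)=\sum_{l\ge0}\rho_l(s)$, where
\[
\rho_l(s)=\int_{|\mathbf{s}|\le s}K_{s-|\mathbf{s}|}Y_{\mathbf{s}}\,\rho\,Y_{\mathbf{s}}^\ast K_{s-|\mathbf{s}|}^\ast\,d\mathbf{s},
\]
with $\mathbf{s}\in[0,\infty)^l$, $|\mathbf{s}|=\sum_is_i$ and $Y_{\mathbf{s}}=L_0K_{s_l}\cdots L_0K_{s_1}$. For each fixed $l$, (\ref{eq:nojump}) and dominated convergence give $\tr[\hat Q^\perp\rho_l(s)]\to0$. Since the full evolution preserves trace, $\sum_{l'\ge l}\tr\,\rho_{l'}(s)\le\tr\,\J^l(\rho)$ for all $s$. It is therefore enough to arrange that $q=0$.

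We have $q\circ\J=q$ and $q(\rho)=\tr[A\rho]$, where $A\ge0$ is the strong limit of the decreasing sequence $\J^{\ast l}(I)$. As $L_0$ moves the three summands cyclically, $A$ is block diagonal. If $q$ vanishes on $\GG_0$, then $q\circ\J=q$ makes it vanish on $\GG_2$ and on $\GG_1$. So it suffices to obtain $q(\rho_\circ)=0$ for one density operator $\rho_\circ$ on $\GG_0=\HH$ with trivial kernel. Fix such an operator.

\emph{Step 3: One cycle.} For $\rho\ge0$ on $\GG_0$, write $\J(\rho)=\J_0(\rho)\otimes|\chi\rangle\langle\chi|$. The map $\J_0$ does not depend on the windows. By (\ref{eq:dark}) and (\ref{eq:trace}),
\begin{equation}
q(\rho)\le\tr\,\J_0(\rho)\le\tr[Q^\perp\rho].
\label{eq:qbound}
\end{equation}

The packet $C_s\chi$ overlaps the window at $n_k$ only when $|{\pm s}-n_k|<1$, and these intervals of $s$ are disjoint. Splitting the integral over the time spent in $\GG_1$ accordingly, we get
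\begin{equation}
\J^3(\rho)=\sum_{k\ge1}\mathcal{R}_k(\J_0(\rho)),
\label{eq:cycle}
\end{equation}
where $\mathcal{R}_k$ is the completely positive map given by
\begin{align*}
\mathcal{R}_k(|\xi\rangle\langle\xi|)&=\J\Big(\int_0^\infty|\psi_s\rangle\langle\psi_s|\,ds\Big),\\
\psi_s&=v_{n_k}U_{\mp s}\xi\otimes1_{n_k}C_s\chi .
\end{align*}
On reaching its $k$th window, the packet has been multiplied by the scalar $e^{-(k-1)/2}$. Thus $\mathcal{R}_k$ depends on the windows only through $k$ and $n_k$, and
\[
\int_0^\infty\|1_{n_k}C_s\chi\|^2ds=p_k:=e^{-(k-1)}-e^{-k}.
\]
By (\ref{eq:emitter}) and (\ref{eq:trace}), $\J$ preserves trace on $\GG_2$. Hence $\tr\,\mathcal{R}_k(\sigma)=p_k\,\tr\,\sigma$.

For $r\ge0$ we have $U_{\pm r}Q^\perp U_{\mp r}\le Q^\perp$. It follows that, for $\psi\in\GG_2$,
\begin{align*}
\tr[Q^\perp\J(|\psi\rangle\langle\psi|)]&\le\int_0^\infty\|(Q^\perp\otimes\langle\gamma|E_r)\psi\|^2dr\\
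&=\|(Q^\perp\otimes I)\psi\|^2 .
\end{align*}
Apply this to $\psi_s$ and use (\ref{eq:qbound}). For every positive trace class $\sigma$ on $\HH$ we find
\begin{equation}
q(\mathcal{R}_k(\sigma))\le p_k\,\delta_{n_k}(\sigma),
\label{eq:fail}
\end{equation}
where
\[
\delta_n(\sigma)=\sup_{|a|\le1}\tr\big[(Q^\perp\otimes I)\,v_nU_{a-n}\,\sigma\,U_{a-n}^\ast v_n^\ast\big].
\]
The set $\{U_a\sigma U_a^\ast:|a|\le1\}$ is compact in trace norm. Lemma \ref{lem:reset} therefore gives $\delta_n(\sigma)\to0$ as $n\to\pm\infty$.

\emph{Step 4: Choice of the windows.} Put $n_0=0$, and suppose that $n_1,\dots,n_{k-1}$ have been chosen. They determine the map $\Phi_k=\sum_{1\le i<k}\mathcal{R}_i\circ\J_0$, which multiplies the trace of a positive operator by at most $1-e^{-(k-1)}<1$. They therefore determine the trace class operator
\[
\sigma_k=\J_0\Big(\sum_{l\ge0}\Phi_k^l(\rho_\circ)\Big).
\]
Choose $n_k$ of the given sign, with $|n_k|\ge|n_{k-1}|+2$, so that $\delta_n(\sigma_k)\le1/k$ for all $n$ of that sign with $|n|\ge|n_k|$.

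Once all the windows are fixed, (\ref{eq:cycle}) and $q\circ\J=q$ give, for every $k$ and every $\rho\ge0$ on $\GG_0$,
\[
q(\rho)=q(\Phi_k(\rho))+\sum_{i\ge k}q\big(\mathcal{R}_i(\J_0(\rho))\big).
\]
Iterate this identity from $\rho_\circ$. Since $\tr\,\Phi_k^l(\rho_\circ)\to0$, (\ref{eq:fail}) yields
\[
q(\rho_\circ)=\sum_{i\ge k}q(\mathcal{R}_i(\sigma_k))\le\sum_{i\ge k}p_i\,\delta_{n_i}(\sigma_k)\le\frac1k .
\]
As $k$ is arbitrary, $q(\rho_\circ)=0$. \hfill$\square$

\section{Generating Filter}
\label{sec:filter}

The unitary $\W$ will be the input-output map of $M$. In the interaction picture, the propagator on $\GG\otimes\FF$ is defined for $t\ge a$ by $V(a,a)=I$ and
\begin{equation}
dV(t,a)=\{L_t\,dB^\ast-L_t^\ast\,dB-\tfrac12L_t^\ast L_t\,dt\}V(t,a),
\label{eq:qsde}
\end{equation}
and we set $V(a,t)=V(t,a)^\ast$. Put $T_s=R_s^\ast\otimes\Theta_s$. We need the following standard properties (see the Appendix).
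\begin{itemize}
\item[(V1)] Each $V(b,a)$ is unitary, $V(c,b)V(b,a)=V(c,a)$, and $T_sV(b,a)T_s^\ast=V(b+s,a+s)$.
\item[(V2)] $V(b,a)$ acts trivially on the noise outside the interval between $a$ and $b$. It commutes with every operator on $\GG$ that commutes with $L_t$ and $L_t^\ast$ throughout that interval.
\item[(V3)] $V(b,a)\psi=\psi$ if, on that interval, the noise in $\psi$ is vacuum and $L_t\psi=0$.
\item[(V4)] If the noise in $\psi$ is vacuum beyond $a$ in the direction $\pm$, then the reduced state on $\GG$ of $R_{a\pm s}V(a\pm s,a)\psi$ solves (\ref{eq:master}) for $s\ge0$.
\end{itemize}

\emph{Proof of Theorem \ref{thm:main}.} Regarding $\HH$ as the summand $\GG_0$, define
\begin{align*}
\mathfrak{D}_t^+&=\HH_t\otimes\FF_{t]}\otimes\phi_{(t},\\
\mathfrak{D}_t^-&=\HH_{-\infty}\otimes\phi_{t]}\otimes\FF_{(t}.
\end{align*}
By (\ref{eq:Lt}) and (V3),
\begin{equation}
V(t\pm s,t)=I\quad\text{on }\mathfrak{D}_t^\pm,\qquad s\ge0 .
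\label{eq:free}
\end{equation}
As $t\to+\infty$, the spaces $\mathfrak{D}_t^+$ increase to a dense subspace of $\HH\otimes\FF$. As $t\to-\infty$, the spaces $\mathfrak{D}_t^-$ increase to a dense subspace of $\HH_{-\infty}\otimes\FF$.

We claim that, for every $\psi\in\GG\otimes\FF$,
\begin{equation}
\mathrm{dist}\big(V(t,0)\psi,\mathfrak{D}_t^\pm\big)\to0\quad\text{as }t\to\pm\infty.
\label{eq:complete}
\end{equation}
By density, we may assume that $\psi$ is a unit vector whose noise is vacuum outside some interval $[-r,r]$. Let $t=\pm(r+s)$ with $s\ge0$. The noise in $V(t,0)\psi$ is vacuum beyond $t$, and by (V4) the reduced state $\rho(s)$ of $R_tV(t,0)\psi$ solves (\ref{eq:master}). Now $R_t$ maps $\HH_t$ onto $\HH_0$ and preserves $\HH_{-\infty}$. The squared distance in (\ref{eq:complete}) thus equals $\tr[\hat Q_\pm^\perp\rho(s)]$, which tends to zero by Proposition \ref{prop:stable}.

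By (\ref{eq:free}), $\|V(t\pm s,0)\psi-V(t,0)\psi\|$ is at most twice the distance in (\ref{eq:complete}). Hence the strong limits
\[
W_\pm=\lim_{t\to\pm\infty}V(t,0)
\]
exist and are isometries. The range of $W_\pm$ lies in the closure of $\bigcup_t\mathfrak{D}_t^\pm$ by (\ref{eq:complete}). It contains each $\mathfrak{D}_t^\pm$, because $W_\pm V(0,t)=I$ there by (\ref{eq:free}). So $W_+$ is a unitary onto $\HH\otimes\FF$, and $W_-$ is a unitary onto $\HH_{-\infty}\otimes\FF$. Define
\[
\W=W_+W_-^\ast .
\]

By (V1), $T_sW_\pm T_s^\ast=W_\pm V(0,s)$. Since $T_s=U_s\otimes\Theta_s$ on $\GG_0\otimes\FF$, this gives (\ref{eq:Wa}). A vector $\zeta\otimes\phi$ with $\zeta\in\HH_{-\infty}$ lies in $\mathfrak{D}_0^+\cap\mathfrak{D}_0^-$. It is therefore fixed by $W_+$ and $W_-$, which gives (\ref{eq:Wb}).

For causality, let $X\in\A_0\otimes\B(\FF_{0]})$ and $Y\in\B(\FF_{(0})$. When $t\ge0$ we have $\A_0\subset\A_t$, so (\ref{eq:Lt}) and (V2) show that $X$ commutes with $V(t,0)$. Thus $XW_+=W_+X$. When $t\le0$, (V2) shows that $Y$ commutes with $V(t,0)$, and thus $YW_-=W_-Y$. It follows that $\W^\ast X\W=W_-XW_-^\ast$ commutes with $W_-YW_-^\ast=Y$. As $Y$ is arbitrary, $\W^\ast X\W\in\B(\HH_{-\infty}\otimes\FF_{0]})$. This is (\ref{eq:Wc}) for $t=0$, and (\ref{eq:Wa}) extends it to all $t$. \hfill$\square$

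\emph{Proof of Corollary \ref{cor:wold}.} By Theorem \ref{thm:main}, the map
\begin{equation}
j(X)=\W^\ast(X\otimes I)\W
\label{eq:j}
\end{equation}
satisfies (\ref{eq:ti})--(\ref{eq:law}) with closed system $(\HH_{-\infty},U_t,\Omega)$.

Conversely, let $j$ be any generating filter. By (\ref{eq:law}), $X\Omega\mapsto j(X)(\kappa\otimes\phi)$ extends to an isometry on $\HH$. By (\ref{eq:ti}) it intertwines $U_t$ with $u_t\otimes\Theta_t$, and by (\ref{eq:causal}) it maps $\HH_t$ into $\KK\otimes\FF_{t]}\otimes\phi_{(t}$. The intersection of the latter spaces is $\KK\otimes\phi$, so restriction to $\HH_{-\infty}$ gives the required isometry. \hfill$\square$

\emph{Remark.} Let the field drive a system $G=(S,L,H)$ with bounded parameters, initial vector $\eta$ and unitary $U_G(t)$. Put $\tilde U(t)=(\mathrm{id}\otimes j)(U_G(t))$, which is adapted to the vacuum noise by (\ref{eq:causal}). For a system operator $X$ and $F\in\A([0,t])$, (\ref{eq:law}) shows that the expectation of $U_G^\ast(t)(X\otimes F)U_G(t)$ equals that of $\tilde U^\ast(t)(X\otimes j(F))\tilde U(t)$ in the vector $\eta\otimes\Omega\otimes\phi$. The two descriptions thus give the same system state, both unconditionally and conditioned on measurements of the output. This is the stationary counterpart of the requirement imposed on the single photon generator in \cite{GJN11}.

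\section{Examples}
\label{sec:eg}

\emph{Finite-level sources.} Consider the steady output, in some or all channels, of a finite-level system driven by vacuum, and assume that all its states converge to one steady state. Resonance fluorescence is an instance. Let $X\in\A([0,r])$ have mean zero, and let $x$ be the system operator whose expectation at time $0$ gives the mean of $X$. Write $\mathcal{T}_t$ for the Heisenberg semigroup. For $Y\in\A$ localized before time $-t\le0$, the Markov property and the Cauchy--Schwarz inequality give
\[
|\E[Y^\ast X]|\le\E[Y^\ast Y]^{1/2}\,\|\mathcal{T}_t(x)\| .
\]
Hence $\|P_{-t}X\Omega\|\le\|\mathcal{T}_t(x)\|\to0$, and the field can be generated from vacuum alone. The source itself need not forget its initial operators. If its coupling operator is self-adjoint and its scattering is trivial, they are merely conjugated by a random unitary matrix.

\emph{Thermal light.} Let $m=1$, and let $\E$ be the gauge-invariant Gaussian state with a bounded, integrable, nonzero spectrum $n(\lambda)\ge0$. For a bounded weight $w\ge0$, let $\mathfrak{k}_t(w)$ be the closure of $\{\sqrt{w}\,\hat f:f\in L^2((-\infty,t])\}$. In the representation of \cite{AW63}, the Weyl operator of $f$ becomes the Fock Weyl operator of $\sqrt{1+n}\,\hat f\oplus\overline{\sqrt{n}\,\hat f}$. Using both $f$ and $if$, we find
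\[
\HH_t=\Gamma\big(\mathfrak{k}_t(1+n)\oplus\overline{\mathfrak{k}_t(n)}\big),
\]
where the bar denotes complex conjugation. By the Szeg\H{o}--Krein alternative \cite{DM76}, $\bigcap_t\mathfrak{k}_t(w)=\{0\}$ if $\log w(\lambda)/(1+\lambda^2)$ is integrable, and otherwise $\mathfrak{k}_t(w)=L^2(\{w>0\})$ for all $t$. The field can therefore be generated from vacuum alone if and only if
\[
\int_{\R}\frac{\log n(\lambda)}{1+\lambda^2}\,d\lambda>-\infty .
\]
For a band-limited or Gaussian line shape, every generating filter, linear or not, needs an infinite-dimensional closed system.

\emph{Classical signals.} Let $z(t)$ be a bounded, measurable, stationary classical process. Take for $\HH$ its $L^2$ space, with $\Omega=1$, and for $\A_t$ the bounded functions of its past up to time $t$. Then (H1) and (H2) hold. If the remote past $\sigma$-field is trivial, then $\HH_{-\infty}=\C\Omega$. Theorem \ref{thm:main} gives commuting self-adjoint operators
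\[
\hat z(t)=\W^\ast z(t)\W\in\B(\FF_{t]}),\qquad\hat z(t)=\Theta_t\hat z(0)\Theta_t^\ast,
\]
whose joint law in the vacuum is the law of $z$.

There are flows that have an increasing, stationary, generating family of $\sigma$-fields with trivial intersection, but whose time-one map is not a Bernoulli shift, \cite{Smo75}. For such a flow, let $z(0)$ be a bounded function generating the $\sigma$-field at time $0$. The time-one shift of a classical white noise is a Bernoulli shift, and factors of Bernoulli shifts are Bernoulli, \cite{Orn74}. So $z$ is not a time-invariant function, causal or otherwise, of any classical white noise. It is nevertheless a causal, time-invariant function of one vacuum channel.

\section{Discussion and Conclusion}
\label{sec:conclusion}

For a stationary field with local density operators, the remote past is the only obstruction to a time-invariant generating filter driven by vacuum. The further obstruction that defeats Wiener's conjecture is absent. The signal model can test whether its state lies in the subspace $\HH_0$ without disturbing the field already emitted, and so it can leave a successful reset in place and repeat a failed one. For a classical signal this test is a measurement of the conditional expectation operator $P_0$, which is not a classical observable.

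The result has three limitations. First, the signal model is infinite-dimensional and we give no bound on the delays $n_k^\pm$, so it does not supply a finite system of filter equations as in \cite{GJN11}. Second, the inverse filter is not causal in general, and this cannot be avoided. If $\HH_{-\infty}=\C\Omega$ and equality holds in (\ref{eq:Wc}), the factorization of the vacuum makes the past and the future of the field uncorrelated. Third, $\W$ has a spare output channel in the vacuum state. We do not know whether it can be removed for every purely nondeterministic field in a pure state.

\appendix

\emph{The propagator.} The coefficients of (\ref{eq:qsde}) are bounded and strongly continuous, so the solution is the usual series of iterated quantum stochastic integrals, \cite{HP84}, \cite{KRP92}. Its matrix element between the exponential vectors of bounded, compactly supported functions $f$ and $g$ is $e^{\langle f,g\rangle}$ times the time-ordered exponential of
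\[
\overline{f(t)}L_t-g(t)L_t^\ast-\tfrac12L_t^\ast L_t .
\]
Taking adjoints reverses the time ordering and replaces $L_t$ by $-L_t$. Thus $s\mapsto V(a-s,a)$ solves an equation of the form (\ref{eq:qsde}) with coefficient $-L_{a-s}$ and time-reflected noise; this is the dual cocycle of \cite{Jou87}. The quantum It\^o rule shows that the solutions of both equations are isometric, so $V$ is unitary. The rest of (V1), together with (V2) and (V3), can be read from the matrix elements. Vacuum expectation of either equation gives (V4), since (\ref{eq:master}) does not depend on the sign of $L_0$.

\emph{Proof of (\ref{eq:emitter}).} Since $E_s$ is a contraction, it suffices to consider $g$ in the domain of $D$. The orbit $E_sg$ is then bounded in the graph norm of $D$, and it is precompact because $D$ has compact resolvent. Let $g'$ be a limit point as $s\to\infty$. The norm $\|E_sg\|$ decreases to $\|g'\|$, and so $\|E_sg'\|$ is constant. From
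\[
\|g'\|^2-\|E_sg'\|^2=\int_0^s|\langle\gamma,E_rg'\rangle|^2dr
\]
we get $\langle\gamma,E_sg'\rangle=0$ for all $s\ge0$, and hence $E_sg'=e^{\mp isD}g'$. The Fourier series $\sum_k2^{-k/2}\langle e_k,g'\rangle e^{\mp iks}$ therefore vanishes identically. Thus $g'=0$ and $\|E_sg\|\to0$.

\end{document}
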